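\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{df}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newenvironment{pf}{\par{\bfseries Proof:}}{\hfill$\Box$\par\vspace{.4cm}}
\newcommand{\R}{\mathbb R}
\newcommand{\Out}{\mathcal O}
\numberwithin{equation}{section}

\begin{document}

\title[Loss Shares and Good Smale Plans]{Loss Shares and Good Smale Plans for the \\ N-Person Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By adding up the players' shares of the total loss, we give a short proof of the theorem of Akin, Plaskacz and Zwierzchowska on good simple Smale plans for the symmetric Iterated Prisoner's Dilemma with $n$ players.
\end{abstract}

\maketitle

\section{Introduction}

Smale \cite{Sm} proposed that a player in the Iterated Prisoner's Dilemma should choose each move by looking at the average payoffs so far. In \cite{APZ} Akin, Plaskacz and Zwierzchowska carried this over to a symmetric game with $n$ players in which complete cooperation pays $p_n$ to everyone. They defined \emph{good simple Smale plans}, here called good plans, and their main result consists of the following statements.

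\begin{itemize}
\item When every player eventually uses a good plan, the average payoffs converge to $(p_n,\dots,p_n)$.

\item Suppose that some but not all of the players eventually use good plans, and call the others dissenters. At every limit point of the average payoffs other than $(p_n,\dots,p_n)$, the dissenters' mean payoff lies strictly between the good players' mean payoff and $p_n$.

\item If there are at least two dissenters and one of them receives $p_n$ or more at such a limit point, then the other dissenters have a lower mean payoff than the good players.
\end{itemize}

We obtain all three from one observation. At a limit point other than $(p_n,\dots,p_n)$ the group has suffered a loss relative to complete cooperation. The players' shares of this loss add up to $1$, and \emph{the share of a good player lies strictly between $\frac1n$ and $\frac1{n-1}$}. Each statement then follows by seeing how much of the loss is left for the others.

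As in \cite{APZ}, we first show that a plan confines the limit points to a hyperplane. There this takes two one-sided inductions on the averages, each with two cases; here it takes one inequality for the running totals. The main saving comes afterwards. In \cite{APZ} the players' equations are combined through harmonic means of their slopes, the resulting system is solved when everyone is good, and further formulas are derived for the two dissenter means. Adding up shares replaces all of these computations. It also compares the dissenters with each good player individually. The whole proof consists of (\ref{positive}), Proposition \ref{bounded}, (\ref{share}) and the lines after Theorem \ref{main}, and it relies on no outside result.

We also recover the convergence result of \cite{APZ} for simple Smale plans which need not be good. The argument shows in addition that, when all players eventually use good plans, only finitely many defections occur.

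The first step, Proposition \ref{bounded}, is not new. Its estimate appears in \cite[Corollary 2.8]{A17} and in the proof of \cite[Proposition 3.3]{APZ}, and it is a one-dimensional relative of Blackwell's approachability theorem \cite{Bl}. Running totals are used in \cite{Li}, and Ueda \cite[Corollary 2]{U} bounds them for general feedback strategies. The description of a generous player as one who accepts a larger share of any loss comes from the theory of Markov strategies, see \cite{SP} and \cite{HTWN}, and a threshold corresponding to our $\frac1{n-1}$ occurs for such strategies in \cite{HWTN}. Other Smale strategies for $n$ players were studied by Behrstock, Bena\"{\i}m and Hirsch \cite{BBH}.

\section{The Game}

Each of $n \geq 2$ players either cooperates or defects. If exactly $i$ of them cooperate, then a cooperator is paid $p_i$ and a defector is paid $r_i$. The mean payoff is $m_i = \frac1n[ip_i + (n-i)r_i]$, with $m_0 = r_0$ and $m_n = p_n$. The assumptions of \cite{APZ} are that $p_i$, $r_i$ and $m_i$ are strictly increasing in $i$ and that $p_i < r_{i-1}$ for $i = 1,\dots,n$. Of all this, the proof of the main theorem uses only
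\begin{equation}\label{optimal}
m_i < p_n \quad \text{for } i = 0,\dots,n-1.
\end{equation}

\section{Outcomes and Separation Lines}

Let $S^t \in \R^n$ be the payoff vector in round $t$, and let $s^T = \frac1T\sum_{t=1}^T S^t$. We always work with a single realized sequence of plays, so a player on whom no condition is imposed may behave in any way at all. The averages $s^T$ and their limit points lie in the convex hull $\Out$ of the $2^n$ payoff vectors, which is compact.

Write $\pi_j(X)$ for the $j^{th}$ coordinate of $X \in \R^n$, and $\bar\pi(X)$ for the mean of the coordinates. Let $X^* = (p_n,\dots,p_n)$. We call $p_n - \pi_j(X)$ the \emph{loss} of player $j$ at $X$, so that the \emph{total loss} is $D(X) = n(p_n - \bar\pi(X))$. The affine map $D$ vanishes at $X^*$, and by (\ref{optimal}) it is positive at every other payoff vector. Taking convex combinations, we get
\begin{equation}\label{positive}
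D(X) > 0 \quad \text{for all } X \in \Out \text{ with } X \neq X^*.
\end{equation}

\begin{df}\label{sep}
A line $y = \lambda x + b$ is a \emph{separation line} when none of the points $(p_i,m_i)$, $1 \leq i \leq n$, is below it and none of the points $(r_i,m_i)$, $0 \leq i \leq n-1$, is above it.
\end{df}

When player $j$ has chosen a separation line $y = \lambda_j x + b_j$, we put
\[
L_j(X) = \bar\pi(X) - \lambda_j\pi_j(X) - b_j.
\]
The definition says that $L_j(S^t) \geq 0$ if he cooperates in round $t$ and that $L_j(S^t) \leq 0$ if he defects, whatever the others do.

\begin{prop}\label{bounded}
Let player $j$ choose a separation line. Suppose that for all $T \geq T_0$ he defects in round $T+1$ if $L_j(s^T) > 0$ and cooperates otherwise. Then the sequence $T \cdot L_j(s^T)$ is bounded. In particular, $L_j(X) = 0$ at every limit point $X$ of $\{s^T\}$.
\end{prop}

\begin{pf}
Let $M$ be the maximum of $|L_j|$ over the payoff vectors. Since $L_j$ is affine, $B_T = T\cdot L_j(s^T)$ equals $\sum_{t=1}^T L_j(S^t)$. For $T \geq T_0$, one of the numbers $B_T$ and $L_j(S^{T+1})$ is nonnegative and the other is nonpositive. Hence their sum satisfies
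\[
|B_{T+1}| \leq \max(|B_T|, M),
\]
and so $|B_T| \leq \max(|B_{T_0}|,M)$ for all $T \geq T_0$.
\end{pf}

\section{Simple Smale Plans}

The following are the plans of \cite[Definitions 4.1 and 4.4]{APZ}.

\begin{df}\label{plan}
Given a separation line with slope $\lambda_j > 0$, the \emph{simple Smale plan} for player $j$ is the rule in Proposition \ref{bounded}. He uses it \emph{eventually} if he follows it, with a fixed line, from some round on. The plan is \emph{good} if the line contains $(p_n,p_n)$ and $\frac{n-1}{n} < \lambda_j < 1$.
\end{df}

Let $X \neq X^*$ be a limit point of $\{s^T\}$. By (\ref{positive}) we may define the \emph{share} of player $j$ to be
\[
w_j = \frac{p_n - \pi_j(X)}{D(X)}.
\]
The shares add up to $1$, although some may be negative. A set of players with mean share $w$ has mean payoff $p_n - wD(X)$. Thus, a larger share means a smaller payoff, and share $0$ means payoff $p_n$.

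If player $j$ eventually uses a good plan, then $b_j = (1-\lambda_j)p_n$, and the equation $L_j(X) = 0$ of Proposition \ref{bounded} reads $\lambda_j(p_n - \pi_j(X)) = D(X)/n$. That is, $w_j = 1/(n\lambda_j)$, and so
\begin{equation}\label{share}
\frac1n \ < \ w_j \ < \ \frac1{n-1}.
\end{equation}

\begin{theo}\label{main}
Let $1 \leq k \leq n$. Suppose that each of the players $1,\dots,k$ eventually uses a good plan. Their plans may differ, and the other players are unrestricted.

(a) If $k = n$, then $s^T$ converges to $X^*$.

(b) If $k \leq n-1$ and $X = (x_1,\dots,x_k,z_{k+1},\dots,z_n) \neq X^*$ is a limit point of $\{s^T\}$, then the mean $\bar z$ of $z_{k+1},\dots,z_n$ satisfies $x_j < \bar z < p_n$ for every $j \leq k$.

(c) If in (b) we also have $k \leq n-2$ and $z_{k+1} \geq p_n$, then the mean $\tilde z$ of $z_{k+2},\dots,z_n$ satisfies $\tilde z < x_j$ for every $j \leq k$.
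\end{theo}

\begin{pf}
We apply (\ref{share}) to the first $k$ players.

(a) It is impossible for $n$ shares, each greater than $\frac1n$, to add up to $1$. So $X^*$ is the only limit point of the bounded sequence $\{s^T\}$.

(b) The good players together bear more than $\frac kn$ and less than $\frac{k}{n-1} \leq 1$. This leaves the $n-k$ dissenters more than $0$ and less than $\frac{n-k}{n}$. Their mean share is therefore positive and less than $\frac1n < w_j$.

(c) Now $w_{k+1} \leq 0$, so the last $n-k-1$ players together bear more than $1 - \frac{k}{n-1} = \frac{n-k-1}{n-1}$. Their mean share is therefore greater than $\frac1{n-1} > w_j$.
\end{pf}

Let $\bar x$ be the mean of $x_1,\dots,x_k$. Averaging over $j$ gives $\bar x < \bar z < p_n$ in (b) and $\tilde z < \bar x$ in (c). In particular, a limit point with $\bar z \geq p_n$ must be $X^*$, and a lone dissenter obtains $p_n$ or more only at $X^*$. These are all the assertions of \cite[Theorem 4.5]{APZ}, and with (a) we have the three statements of the Introduction.

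The rest of the paper is supplementary. The next result contains \cite[Corollary 4.3]{APZ} and strengthens its second assertion.

\begin{prop}\label{all}
Suppose that all $n$ players eventually use simple Smale plans and that some slope $\lambda_j$ is less than $1$. Then $s^T$ converges to a point of $\Out$ which depends only on the $n$ lines. If every line contains $(p_n,p_n)$, then from some round on everyone cooperates, and so the limit is $X^*$.
\end{prop}

\begin{pf}
Definition \ref{sep}, applied to $(r_0,r_0)$ and $(p_n,p_n)$, gives $(1-\lambda_j)r_0 \leq b_j \leq (1-\lambda_j)p_n$. Since $r_0 < p_n$, every $\lambda_j$ is at most $1$. Hence $\kappa = \sum_j(\lambda_j^{-1} - 1)$ is positive. With $y = \kappa^{-1}\sum_j b_j/\lambda_j$ we have the identity
\[
\sum_{j=1}^n \lambda_j^{-1}L_j(X) = \kappa\,(\bar\pi(X) - y).
\]
By Proposition \ref{bounded}, $T(y - \bar\pi(s^T))$ is bounded. So $\bar\pi(s^T) \to y$, and then $L_j(s^T) \to 0$ gives $\pi_j(s^T) \to (y - b_j)/\lambda_j$.

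If $b_j = (1-\lambda_j)p_n$ for all $j$, then $y = p_n$ and the bounded quantity is $\sum_{t=1}^T(p_n - \bar\pi(S^t))$. A round without defections contributes $0$ to this sum, and any other round contributes at least $p_n - m_{n-1} > 0$. So only finitely many rounds contain a defection.
\end{pf}

{\bfseries Remark:} Good plans exist in every game of Section 2. For $0 < i < n$ we have $p_i < r_{i-1} < r_i$, so $p_i < m_i < r_i$. Together with (\ref{optimal}) this shows that
\[
\lambda_* = \max_{0<i<n}\ \frac{p_n - m_i}{p_n - p_i}
\]
lies in $(0,1)$. If $\lambda_* \leq \lambda \leq 1$, then $p_n - m_i \leq \lambda(p_n - p_i)$ for $i \geq 1$, while $\lambda(p_n - r_i) \leq \lambda(p_n - m_i) \leq p_n - m_i$ for $i \leq n-1$. Thus, the line through $(p_n,p_n)$ with slope $\lambda$ is a separation line, and it gives a good plan when $\lambda < 1$ is close enough to $1$.
\vspace{.4cm}

The shares also explain why the slope of a good plan has to exceed $\frac{n-1}{n}$.

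\begin{ex}
Take the game $p_i = 2i-2$, $r_i = 2i+1$ of \cite[Example 2.1]{APZ}. The line through $(p_n,p_n)$ with slope $\frac{n-1}{n}$ is a separation line. If players $1,\dots,n-1$ use its simple Smale plan and player $n$ always defects, then every limit point $X$ satisfies $X \neq X^*$ and $\pi_n(X) = p_n$.
\end{ex}

\begin{pf}
Here $p_n - m_i = (2 - \frac3n)(n-i)$ and $p_n - p_i = 2(n-i)$. So $\lambda_* = 1 - \frac{3}{2n} < \frac{n-1}{n}$, and the Remark gives the first assertion. Every round contains a defection, so $\bar\pi(X) \leq m_{n-1}$ and $X \neq X^*$. By the computation preceding (\ref{share}), each of the first $n-1$ players has share exactly $\frac1{n-1}$. This leaves $w_n = 0$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{A17} E. Akin, \emph{Good strategies for the Iterated Prisoner's Dilemma: Smale vs. Markov}, J. Dyn. Games \textbf{4} (2017), 217--253. Numbering as in arXiv:1610.05262.

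\bibitem{APZ} E. Akin, S. Plaskacz and J. Zwierzchowska, \emph{Smale strategies for the $n$-person Iterated Prisoner's Dilemma}, Topol. Methods Nonlinear Anal. \textbf{53} (2019), 351--361. Numbering as in arXiv:1802.03829.

\bibitem{BBH} K. Behrstock, M. Bena\"{\i}m and M. W. Hirsch, \emph{Smale strategies for network Prisoner's Dilemma games}, J. Dyn. Games \textbf{2} (2015), 141--155.

\bibitem{Bl} D. Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math. \textbf{6} (1956), 1--8.

\bibitem{HTWN} C. Hilbe, A. Traulsen, B. Wu and M. A. Nowak, \emph{Zero-determinant alliances in multiplayer social dilemmas}, arXiv:1404.2886 (2014).

\bibitem{HWTN} C. Hilbe, B. Wu, A. Traulsen and M. A. Nowak, \emph{Cooperation and control in multiplayer social dilemmas}, Proc. Natl. Acad. Sci. USA \textbf{111} (2014), 16425--16430.

\bibitem{Li} J. Li et al., \emph{Evolution of cooperation through cumulative reciprocity}, Nat. Comput. Sci. \textbf{2} (2022), 677--686.

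\bibitem{Sm} S. Smale, \emph{The Prisoner's Dilemma and dynamical systems associated to non-cooperative games}, Econometrica \textbf{48} (1980), 1617--1634.

\bibitem{SP} A. J. Stewart and J. B. Plotkin, \emph{From extortion to generosity, evolution in the Iterated Prisoner's Dilemma}, Proc. Natl. Acad. Sci. USA \textbf{110} (2013), 15348--15353.

\bibitem{U} M. Ueda, \emph{Feedback autocratic strategies in stochastic games}, arXiv:2610.36683 (2026).

\end{thebibliography}

\end{document}
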